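# Sharp Performance Bounds for Robust Convex Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust convex clustering splits a $d\times n$ data matrix into a clustering component and a row-sparse component that holds outlier features. Its known performance bound rests on a restricted eigenvalue condition that fails whenever both components are nonzero. The best general bound for ordinary convex clustering allows no outliers and grows with the distance between centroids. We prove a bound that needs no such condition, holds simultaneously for all weight graphs, and depends neither on the centroids nor on the size of the outliers. When the clusters are well connected, it determines the worst-case risk of the estimator up to a universal constant. We also show that with $K$ clusters, $c$ outlier features and noise level $\sigma$, data-driven weights attain the minimax risk $\sigma^2\min\{nd,\,Kd+n\log K+cn\}$ up to a constant, with no separation or balance condition. Weights computed in polynomial time lose at most a further factor $K$, whereas all weights fixed in advance have worst-case risk at least $\sigma^2nd/9$.**

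## I. Introduction

Convex clustering assigns a centroid to each data point and merges the centroids with a weighted fusion penalty [7]. The penalty couples all features, so a few corrupted features can spoil the fit of the others. Wang, Gong, Chang, Huang and Zhou [20] addressed this with *robust convex clustering* (RCC), which fits the data by a clustering component $P$ plus a row-sparse component $Q$.

Their main theorem bounds the prediction error $\|\hat P+\hat Q-P^*-Q^*\|_F^2$ through two restricted eigenvalues $\kappa_1,\kappa_2$, which are assumed positive. This assumption cannot hold if $P^*$ has a nonzero column $i$ and $Q^*$ has a nonzero row $a$. The pair $\Gamma_P=-\Gamma_Q=e_ae_i^T$ then lies in the cone of their Assumption 1, so $\kappa_1=\kappa_2=0$. Even with both constants replaced by one, the prescribed tuning makes the bound larger than $\sigma^2nd$, the risk of the raw data. The underlying difficulty is that the components are not identifiable, and $\hat P$ may absorb part of an arbitrarily large outlier.

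In this paper we avoid bounding $\hat P-P^*$. Instead we count the data points that the outliers can detach from their clusters, and show that each detached point has a bounded cost. This gives a bound for the same estimator and the same loss, with a matching lower bound. We then construct weights for which RCC is minimax optimal.

Section II reviews related work. Section III describes the model and the weights. Section IV states the bounds, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Convex clustering

Tan and Witten [19] bounded the prediction error for uniform weights. The closest result to ours is that of Rosen and Xu [17], who treat every connected weight graph, possibly data-dependent. For a large enough fusion parameter $\alpha$, their bound has order
$$\sigma^2(d+\log n)+\alpha\sum_{i<j}w_{ij}\|P_i^*-P_j^*\|.$$
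Koo and Molstad [10] give related bounds for angle-based clustering. Sun, Toh and Yuan [18] prove exact recovery under separation, and Dunlap and Mourrat [5] analyze localized weights. These results do not cover outlier features.

Hütter and Rigollet [8] obtain fast rates for scalar total variation denoising. Jung, Tran Quang and Mara [9] relate the accuracy of the network lasso to connectivity near cluster boundaries. Oymak and Hassibi [15] express the risk of a convex denoiser through the subdifferential of its penalty. For RCC the effective penalty is an infimal convolution, whose subdifferential is not explicit.

### B. Robustness and matrix decomposition

Liu, Sun and Tan [13] study the breakdown point of convex clustering under outlying observations. Agarwal, Negahban and Wainwright [1] analyze low-rank plus group-sparse decompositions, and handle non-identifiability by a spikiness constraint. We impose no such constraint.

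Without outliers, minimax rates of the form $Kd+n\log K$ are known from biclustering [6]. The additional term $cn$ follows by standard arguments, and our contribution there is that RCC attains the rate. Our weights combine the leverage score reweighting of Cohen et al. [4], spectral clustering with approximate $k$-means as in [11], and Gaussian model selection [3].

## III. Robust Convex Clustering

### A. Model and graph quantities

For a matrix $A$, let $A_i$ be its $i$th column, $A^a$ its $a$th row, and $A^S$ the submatrix of rows in $S$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|A\|_{2,1}=\sum_a\|A^a\|$. The letter $C$ denotes universal constants.

Let $\mathcal V=\{V_1,\dots,V_K\}$ be a partition of $[n]$ with $n_k=|V_k|$. Let $\Pi$ be the orthogonal projection that averages over each block. For $S\subseteq[d]$, let $\mathcal E(\mathcal V,S)$ be the space of matrices whose rows outside $S$ are constant on each block. As in [20], we observe
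$$X=M^*+\delta,\qquad M^*=P^*+Q^*\in\mathcal E(\mathcal V,S),\qquad |S|=c,$$
where $P^*=P^*\Pi$, the rows of $Q^*$ outside $S$ vanish, and $\delta$ has independent $\mathcal N(0,\sigma^2)$ entries.

Given symmetric weights $w_{ij}\ge0$, put $\|P\|_{FU}=\sum_{i<j}w_{ij}\|P_i-P_j\|$. For $\alpha,\beta>0$, RCC computes
$$(\hat P,\hat Q)\in\operatorname*{argmin}_{P,Q}\ \tfrac12\|X-P-Q\|^2+\alpha\|P\|_{FU}+\beta\|Q\|_{2,1}.\tag{1}$$
Its error is $H=\hat P+\hat Q-M^*$.

Write $w(A,A')=\sum_{i\in A,j\in A'}w_{ij}$. The *expansion* of the block $V_k$ is
$$h_k=\min_{\emptyset\ne A\subsetneq V_k}\frac{n_k\,w(A,V_k\setminus A)}{|A|\,|V_k\setminus A|},$$
with $h_k=\infty$ for a singleton. A clique with unit weights has $h_k=n_k$. The weight between blocks is measured by
$$o_i=\sum_{j\notin V_k}w_{ij}\quad(i\in V_k),\qquad b_k=\sum_{i\in V_k}o_i,\qquad B^2=\sum_k\frac{b_k^2}{n_k}.$$

### B. Optimality conditions

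Let $Z=X-\hat P-\hat Q$, so that $H=\delta-Z$. Optimality in $P$ gives
$$Z_i=\alpha\sum_jw_{ij}u_{ij},\qquad u_{ij}=-u_{ji},\qquad\|u_{ij}\|\le1,\tag{2}$$
where $u_{ij}=(\hat P_i-\hat P_j)/\|\hat P_i-\hat P_j\|$ if $\hat P_i\ne\hat P_j$. Optimality in $Q$ gives
$$Z^a=s_a(X^a-\hat P^a),\qquad 0<s_a\le1,\qquad\|Z^a\|\le\beta,\tag{3}$$
where $\|Z^a\|=\beta$ if $s_a<1$. For large $\beta$ these conditions force $\hat Q=0$, so ordinary convex clustering is a special case.

Let $\mathcal C_1$ be the set of all matrices of the form (2), let $\mathcal C_2$ be the set of matrices with row norms at most $\beta$, and let $\mathcal C=\mathcal C_1\cap\mathcal C_2$. The matrix $Z$ maximizes $\langle\hat P,\cdot\rangle$ on $\mathcal C_1$ and $\langle\hat Q,\cdot\rangle$ on $\mathcal C_2$. Hence
$$\langle X-Z,Z'-Z\rangle\le0\qquad\text{for all }Z'\in\mathcal C,\tag{4}$$
and $Z$ is the projection of $X$ onto $\mathcal C$.

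### C. An efficient construction of the weights

The construction uses $\sigma$, but not $K$ or $c$.

**Candidates.** For each $(k,r)\in[n]\times[d]$, do the following.

1. Set $Y=X$ and $\lambda=32r\sigma^2n$. For the current $Y$, define $\ell_a=Y^a(Y^TY+\lambda I)^{-1}(Y^a)^T$.
2. While some $\ell_a>1/(2r)$, halve the row $Y^a$.
3. Compute a best rank-$k$ approximation $Y_{(k)}$ by the SVD. Partition its columns into at most $k$ blocks, with $k$-means cost within a universal factor of the optimum. This is possible in polynomial time [2].

Let $\mathcal L_0$ be the list of these partitions. Since $\ell_a\le\|Y^a\|^2/\lambda$, a row is halved only while its norm exceeds $4\sigma\sqrt n$. The number of operations is therefore polynomial in $n$, $d$ and $\log(2+\|X\|/\sigma)$.

**Selection.** For a pair $m=(\mathcal V',S')$, put $D(m)=|\mathcal V'|d+n\log|\mathcal V'|+|S'|n$. Given a list $\mathcal L$ of partitions, let $\hat m$ minimize
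$$\operatorname{dist}(X,\mathcal E(m))^2+25\sigma^2D(m)\tag{5}$$
over $\mathcal V'\in\mathcal L$ and $S'\subseteq[d]$. For each $\mathcal V'$, the best $S'$ is found by thresholding row residuals. Set $w_{ij}=1/|V|$ if $i$ and $j$ lie in the same selected block $V$, and $w_{ij}=0$ otherwise. We write RCC($\mathcal L$) for (1) with these weights, $\alpha=32\sigma\sqrt d$ and $\beta=\sigma\sqrt n$.

## IV. Theoretical Analysis

For $\nu\ge0$, define the *expansion deficit* $G_\nu\ge 0$ by
$$G_\nu^2=\sum_k\sum_{i\in V_k}\Big(\sigma(\sqrt d+\nu)+\alpha o_i-\frac{\alpha h_k}{32}\Big)_+^2.$$

**Theorem 1.** *Fix $\nu\ge0$ and $t>0$. With probability at least $1-e^{-t}$, simultaneously for all weights, all $\alpha>0$, all $\beta\ge\sigma\sqrt n$ and all minimizers of (1),*
$$\|H\|\le\sigma\big(3\sqrt{Kd}+12\sqrt n\,e^{-\nu^2/4}+15\sqrt t\big)+8\beta\sqrt c+2\alpha B+8G_\nu.\tag{6}$$

The event depends only on $\delta$ and $\mathcal V$. The weights may therefore be computed from the data, and the outliers may be chosen after the noise is seen. The Appendix proves a deterministic version that allows arbitrary noise and a misspecified model.

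The deficit vanishes if $o_i\le h_k/64$ and $\alpha h_k\ge64\sigma(\sqrt d+\nu)$ for all $k$ and $i\in V_k$. When it vanishes, the bound is sharp for each individual graph.

**Theorem 2.** *Fix $\mathcal V$, $S$ and nonrandom $w$, $\alpha$ and $\beta\ge\sigma\sqrt n$. Suppose that $G_{\sqrt{2\log n}}=0$, or that $c\ge1$ and $G_0=0$. If $\rho=\sigma^2Kd+c\beta^2+\alpha^2B^2$ is at most $\sigma^2nd$, then*
$$\rho/C\le\sup_{M^*\in\mathcal E(\mathcal V,S)}\mathbb E\|H\|^2\le C\rho.$$

Now let the partition be unknown. Let $\mathcal M(K,c)$ be the union of the spaces $\mathcal E(\mathcal V,S)$ with $|\mathcal V|\le K$ and $|S|\le c$. On this class the weights have to depend on the data.

**Theorem 3.** *For all nonrandom $w$, $\alpha$ and $\beta$,*
$$\sup_{M^*\in\mathcal M(2,0)}\mathbb E\|H\|^2\ge\sigma^2nd/9.$$

**Theorem 4.** *Let $2\le K\le n$, $0\le c\le d$ and $\rho^*=\sigma^2\min\{nd,\,Kd+n\log K+cn\}$. The following hold for the worst-case risk over $\mathcal M(K,c)$.*

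*(a) Every estimator has risk at least $\rho^*/C$.*

*(b) If $\mathcal L$ contains all partitions, RCC($\mathcal L$) has risk at most $C\rho^*$.*

*(c) RCC($\mathcal L_0$) has risk at most $C\sigma^2\min\{nd,\,K(d+(c+1)n)\}$.*

Thus the polynomial-time weights are minimax optimal when $K$ is bounded or $d\ge(c+1)n$. In general they lose at most a factor of order $K$.

On graphs whose clusters expand poorly, (6) can be weaker than the bound of [17]. For that case we extend their bound to outlier features. Let $\nabla$ have a row $w_{ij}(e_i-e_j)^T$ for each edge, let $g_e$ be the columns of its pseudoinverse, and let $\Pi_0=\mathbf 1\mathbf 1^T/n$.

**Proposition 1.** *If the graph is connected, $\beta\ge\max_a\|\delta^a\|$ and $\alpha\ge\max_e(\|\delta g_e\|+\beta\sqrt c\,\|g_e\|)$, then*
$$\|H\|^2\le\|\delta\Pi_0\|^2+2\alpha\|P^*\|_{FU}+4c\beta^2.$$

## V. Examples

We compare the bounds on the two graph families analyzed in [17]. Both have two clusters of size $n/2$. We take $\nu=\sqrt{2\log n}$.

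### A. Two cliques joined by bridges

Join two unit cliques by a matching, with $n\ge128$. Then $h_k=n/2$, $o_i\le1$ and $B^2\le n$. The choice $\alpha=128\sigma(\sqrt d+\nu)/n$ gives $G_\nu=0$, so
$$\|H\|^2\le C\big(\sigma^2(d+t)+c\beta^2\big).$$
The bound of [17] requires $c=0$ and has an additional term of order $\sigma\Delta\sqrt{nd\log(nd)}$, where $\Delta$ is the distance between the centroids. For $c=0$ and fixed $d,\sigma,\Delta$, the error per entry improves from $\sqrt{\log n/n}$ to $1/n$.

### B. A random graph with two blocks

Include edges independently, with probability $p_w$ inside the clusters and $p_b$ between them. Let $p_w\ge C\log n/n$ and $p_b\le p_w/C$. Chernoff's inequality and a union bound over cuts and vertices give $h_k\ge np_w/4$ and $o_i\le np_w/256$ with probability tending to one. Markov's inequality gives $B=O_P(n^{3/2}p_b)$.

Take $\alpha=256\sigma(\sqrt d+\nu)/(np_w)$. For $c=0$ and fixed $d,\sigma,\Delta$, our error per entry and that of [17] are, respectively,
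$$O_P\Big(\frac1n+\frac{p_b^2}{p_w^2}\log n\Big)\qquad\text{and}\qquad O_P\Big(\Big(\frac1{p_w\sqrt n}+\frac{p_b}{p_w}\Big)\sqrt{\log n}\Big).$$
The first rate is at most the square of the second.

## VI. Conclusion

The prediction error of RCC can be bounded without identifying its two components. For well-connected clusters, the worst-case risk has three parts: the variance of the centroids, a cost of order $\beta^2$ per outlier feature, and a bias from the weight between clusters. Suitable data-driven weights make the method minimax optimal. We do not know whether the factor $K$ lost by the polynomial-time weights can be reduced.

## Reference

[1] A. Agarwal, S. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Statist.*, 40, 2012.

[2] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. In *FOCS*, 2017.

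[3] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3, 2001.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[5] A. Dunlap and J.-C. Mourrat. Local versions of sum-of-norms clustering. arXiv:2109.09589.

[6] C. Gao, Y. Lu, Z. Ma, and H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *JMLR*, 17, 2016.

[7] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

[8] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. In *COLT*, 2016.

[9] A. Jung, N. Tran Quang, and A. Mara. When is network lasso accurate? arXiv:1704.02107.

[10] H. J. Koo and A. J. Molstad. Angle-based generalized clustering. arXiv:2612.17750.

[11] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43, 2015.

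[12] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[13] C. Liu, Q. Sun, and K. M. Tan. Robust convex clustering: How does the fusion penalty enhance robustness? arXiv:1906.09581.

[14] J. Möttönen and H. Oja. Multivariate spatial sign and rank methods. *J. Nonparametr. Statist.*, 5, 1995.

[15] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 16, 2016.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] S. Rosen and J. Xu. Affinity graph connectivity in convex clustering. arXiv:2605.24673.

[18] D. Sun, K.-C. Toh, and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *JMLR*, 22, 2021.

[19] K. M. Tan and D. Witten. Statistical properties of convex clustering. *Electron. J. Statist.*, 9, 2015.

[20] Q. Wang, P. Gong, S. Chang, T. S. Huang, and J. Zhou. Robust convex clustering analysis. In *ICDM*, 2016.

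## Appendix

### A. A deterministic oracle inequality

**Theorem 5.** *Let $X=M^*+\delta$ with $M^*$ and $\delta$ arbitrary. For all weights, all $\alpha,\beta>0$, every partition $\mathcal V$ and every set $S$ of $c$ rows,*
$$\|H\|\le\operatorname{dist}(M^*,\mathcal E(\mathcal V,S))+\|\delta\Pi\|+2\alpha B+8\beta\sqrt c+R+8T,$$
*where*
$$R^2=\sum_a(\|\delta^a\|-\beta)_+^2,\qquad T^2=\sum_k\sum_{i\in V_k}\Big(\|\delta_i\|+\alpha o_i-\frac{\alpha h_k}{32}\Big)_+^2.$$

We use a standard Poincaré inequality [12]. On a block of size $m\ge2$ and expansion $h$, all Euclidean vectors $f_i$ satisfy
$$\sum_{i<j}w_{ij}\|f_i-f_j\|\ge\frac hm\sum_{i<j}\|f_i-f_j\|.\tag{7}$$
For indicators this is the definition of $h$. Integrating over level sets gives it for real values, and averaging over a Gaussian projection gives it for vectors.

The next lemma builds bounded test vectors, which are smoothed spatial ranks [14].

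**Lemma 1.** *Consider a block of size $m$ and expansion $h$ on which the columns $p_i=\hat P_i$ are not all equal. Let $m-m'$ be the largest multiplicity among them. There are vectors $\phi_i\in\mathbb R^d$ and numbers $q_i\in[0,1]$ such that, with all sums over the block,*

*(i) $\sum_i\phi_i=0$, $\|\phi_i\|\le q_i$ and $\sum_iq_i=m'/2$;*

*(ii) $\sum_ip_{ai}\phi_{ai}\ge0$ for every coordinate $a$;*

*(iii) $\sum_{i<j}w_{ij}\langle u_{ij},\phi_i-\phi_j\rangle\ge\frac h{16}\sum_iq_i$.*

*Proof.* Let $r_{il}=\|p_i-p_l\|$. For $\theta>0$, put $q_{il}=r_{il}/(\theta+r_{il})$ and $q_i=m^{-1}\sum_lq_{il}$. The sum $\sum_iq_i$ is continuous in $\theta$. It tends to $0$ as $\theta\to\infty$, and to a limit of at least $m'$ as $\theta\to0$. Choose $\theta$ so that it equals $m'/2$. The claims are invariant under rescaling the $p_i$, so we may assume $\theta=1$. Define
$$\psi(x)=\frac x{1+\|x\|},\qquad\phi_i=\frac1m\sum_l\psi(p_i-p_l).$$
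Then (i) holds because $\psi$ is odd and $\|\psi(p_i-p_l)\|=q_{il}$. The sum in (ii) equals $m^{-1}\sum_{i<l}(p_{ai}-p_{al})^2/(1+r_{il})\ge0$.

For (iii), expansion gives
$$\langle x-y,\psi(x)-\psi(y)\rangle=\frac{\|x-y\|^2+(\|x\|+\|y\|)(\|x\|\|y\|-\langle x,y\rangle)}{(1+\|x\|)(1+\|y\|)}.$$
The second term of the numerator is nonnegative. Therefore
$$\langle u_{ij},\phi_i-\phi_j\rangle\ge\frac1m\sum_l\chi_{ijl},\qquad\chi_{ijl}=\frac{r_{ij}}{(1+r_{il})(1+r_{jl})},$$
where both sides vanish if $p_i=p_j$.

The inversion $f(x)=(x,1)/(1+\|x\|^2)$ satisfies
$$\|f(x)-f(y)\|=\frac{\|x-y\|}{\sqrt{(1+\|x\|^2)(1+\|y\|^2)}}.$$
Hence $\chi_{ijl}\le\|f(p_i-p_l)-f(p_j-p_l)\|\le2\chi_{ijl}$. Applying (7) for each $l$ yields
$$\sum_{i<j}w_{ij}\langle u_{ij},\phi_i-\phi_j\rangle\ge\frac h{4m^2}\sum_{i,j,l}\chi_{ijl}.\tag{8}$$

Consider a triple $(i,j,l)$ with side lengths $r_1,r_2,r_3$, and sum over its three cyclic shifts. Over the common denominator $(1+r_1)(1+r_2)(1+r_3)$, the sums of $\chi_{ijl}$ and of $q_{il}(1-q_{jl})$ have numerators
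$$r_1+r_2+r_3+r_1^2+r_2^2+r_3^2\quad\text{and}\quad r_1+r_2+r_3+r_1r_2+r_2r_3+r_3r_1.$$
The first is at least the second. So the right side of (8) is at least $\frac h4\sum_lq_l(1-q_l)$.

Finally let $\bar q=m^{-1}\sum_iq_i\le1/2$. Averaging the triangle inequality $q_{ij}\le q_{il}+q_{jl}$ over $i,j$ gives $q_l\ge\bar q/2$. Thus $\sum_lq_l(1-q_l)\ge m\bar q(1-\bar q)/2\ge m\bar q/4$, which proves (iii). □

*Proof of Theorem 5.* Hold the weights fixed and let $\pi$ be the projection onto $\mathcal C$. Both $\pi$ and $I-\pi$ are 1-Lipschitz, so $H=\delta-\pi(M^*+\delta)$ is 1-Lipschitz in each of $M^*$ and $\delta$.

Replace $M^*$ by its projection onto $\mathcal E(\mathcal V,S)$, and rescale each row of $\delta$ of norm above $\beta$ to norm $\beta$. This moves $H$ by at most $\operatorname{dist}(M^*,\mathcal E(\mathcal V,S))+R$, and increases neither $\|\delta\Pi\|$ nor $T$. We may therefore assume that $M^*\in\mathcal E(\mathcal V,S)$ and that $\|\delta^a\|\le\beta$ for all $a$.

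Split (2) as $Z=N+F$, where $N$ collects the edges inside blocks and $F$ those between blocks. Then $\|F_i\|\le\alpha o_i$ and $\|F\Pi\|\le\alpha B$. For $i\in V_k$, put
$$\tau_k=\alpha h_k/32,\qquad y_i=\|\delta_i\|+\alpha o_i,\qquad t_i=(y_i-\tau_k)_+,\qquad z_i=\|(Z^S)_i\|.$$
Then $\sum_it_i^2=T^2$ and $\sum_iz_i^2\le c\beta^2$.

Let $W_k$ be a largest subset of $V_k$ on which $\hat P$ is constant, and let $U_k=V_k\setminus W_k$. Let $\hat\Pi$ average over the partition formed by the sets $W_k$ and the singletons of the sets $U_k$. Blocks with $U_k=\emptyset$ contribute nothing in Steps 1 and 2 and are omitted there.

**Step 1: few points are detached.** Apply Lemma 1 to $V_k$. For $a\notin S$, the row $M^{*a}$ is constant on $V_k$. By (3), (i) and (ii),
$$\sum_{i\in V_k}Z_{ai}\phi_{ai}=s_a\sum_{i\in V_k}(M^*_{ai}+\delta_{ai}-\hat P_{ai})\phi_{ai}\le s_a\sum_{i\in V_k}\delta_{ai}\phi_{ai}.$$
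Together with (iii) and the Cauchy–Schwarz inequality in each column, this gives
$$2\tau_k\sum_{i\in V_k}q_i\le\sum_{i\in V_k}\langle N_i,\phi_i\rangle=\sum_{i\in V_k}\langle Z_i-F_i,\phi_i\rangle\le\sum_{i\in V_k}(y_i+z_i)q_i.$$
Since $y_i\le\tau_k+t_i$, we get $\tau_k\sum q_i\le\sum(t_i+z_i)q_i$. Now use Cauchy–Schwarz and $\sum q_i^2\le\sum q_i=|U_k|/2$, and sum over $k$:
$$\sum_k\tau_k^2|U_k|\le2\sum_i(t_i+z_i)^2\le2(T+\beta\sqrt c)^2.\tag{9}$$

**Step 2: the cost of the detached points.** We claim that every matrix $Y$ with $\|Y_i\|\le y_i$ for all $i$ satisfies
$$\|Y\hat\Pi\|\le\|Y\Pi\|+4T+3\beta\sqrt c.\tag{10}$$
Write $Y=Y'+Y''$ with $\|Y'_i\|\le\tau_k$ and $\|Y''_i\|\le t_i$. Since $\hat\Pi-\Pi$ is an orthogonal projection, $\|Y''(\hat\Pi-\Pi)\|\le T$.

On $V_k$, the columns of $Y'\hat\Pi$ have norm at most $\tau_k$ and share one value outside $U_k$. Their sum of squares about this value is at most $4\tau_k^2|U_k|$, and so is their sum of squares about their mean. By (9), $\|Y'(\hat\Pi-\Pi)\|\le2\sqrt2(T+\beta\sqrt c)$. This proves (10).

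**Step 3: the error in each row.** Fix $a\notin S$, and put $s=s_a$ and $v=s(\hat P^a-M^{*a})$. Then $v=v\hat\Pi$ and $Z^a=s\delta^a-v$. Moreover,
$$\langle N^a,v\rangle=s\alpha\sum_k\sum_{i<j\text{ in }V_k}w_{ij}(u_{ij})_a(\hat P_{ai}-\hat P_{aj})\ge0,$$
since every term is nonnegative. As $N^a=s\delta^a-v-F^a$, this says that $\|v\|^2\le\langle s\delta^a-F^a,v\rangle$. It follows that $\|v\|\le\|(s\delta^a-F^a)\hat\Pi\|$, and also that
$$\|Z^a\|^2\le s^2\beta^2-2\langle F^a,v\rangle-\|v\|^2\le s^2\beta^2+\|F^a\hat\Pi\|^2.$$
If $s<1$, then $\|Z^a\|=\beta$. So in all cases $(1-s)\beta\le\sqrt{1-s^2}\,\beta\le\|F^a\hat\Pi\|$. Since $H^a=(1-s)\delta^a+v$, we obtain
$$\|H^a\|\le\|F^a\hat\Pi\|+\|(s_a\delta^a-F^a)\hat\Pi\|.$$
Apply (10) to $F$ and to $\operatorname{diag}(s_a)\delta-F$. This gives
$$\|H^{S^c}\|\le\|\delta\Pi\|+2\alpha B+8T+6\beta\sqrt c.$$
Each row in $S$ has $\|H^a\|\le\|\delta^a\|+\|Z^a\|\le2\beta$, so these rows add at most $2\beta\sqrt c$. □

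### B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By Gaussian concentration, an $L$-Lipschitz function of $\delta$ exceeds its mean by more than $L\sigma x$ with probability at most $e^{-x^2/2}$. In particular, a standard Gaussian vector $g\in\mathbb R^m$ satisfies
$$\mathbb E(\|g\|-\sqrt m-\nu)_+^2\le\int_0^\infty2xe^{-(x+\nu)^2/2}\,dx\le2e^{-\nu^2/2}.$$
Define $R_0^2=\sum_a(\|\delta^a\|-\sigma\sqrt n)_+^2$ and $T_\nu^2=\sum_i(\|\delta_i\|-\sigma(\sqrt d+\nu))_+^2$. Then $R\le R_0$, $T\le T_\nu+G_\nu$, and
$$\mathbb E\|\delta\Pi\|^2=\sigma^2Kd,\qquad\mathbb ER_0^2\le2\sigma^2d,\qquad\mathbb ET_\nu^2\le2\sigma^2ne^{-\nu^2/2}.\tag{11}$$
Both $R_0$ and $T_\nu$ are distances from $\delta$ to fixed sets, so $\|\delta\Pi\|+R_0+8T_\nu$ is 10-Lipschitz. Concentration with $x=\sqrt{2t}$ and Theorem 5 give (6). □

*Proof of Proposition 1.* Let $Z'$ equal $Z$ on the rows in $S$ and $\delta(I-\Pi_0)$ on the other rows. Its rows have norm at most $\beta$ and sum to zero, so $Z'=(Z'\nabla^\dagger)\nabla$. Since $\|Z'g_e\|\le\alpha$ for all $e$, we have $Z'\in\mathcal C$.

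Outside $S$ we have $X-Z=P^*+H$ and $Z'-Z=H(I-\Pi_0)$. Thus (4) gives
$$\|H^{S^c}(I-\Pi_0)\|^2\le\langle P^*,Z-Z'\rangle\le2\alpha\|P^*\|_{FU}.$$
Finally, $H\Pi_0=\delta\Pi_0$ and $\|H^S\|^2\le4c\beta^2$. □

### C. Proofs of Theorems 2 and 3

Here $w,\alpha,\beta$ are nonrandom. For two closed convex sets whose relative interiors meet, the support function of the intersection is the infimal convolution of their support functions [16, Corollary 16.4.1]. The sets $\mathcal C_1$ and $\mathcal C_2$ are symmetric, so both relative interiors contain $0$, and
$$\Omega(M):=\max_{Z'\in\mathcal C}\langle Z',M\rangle=\min_P\big\{\alpha\|P\|_{FU}+\beta\|M-P\|_{2,1}\big\}.\tag{12}$$
For a row vector $x$, let $J_r(x)=\min_p\{\alpha\|p\|_{FU}+\beta\sqrt r\,\|x-p\|\}$.

**Lemma 2.** *Let $M$ have $r\ge1$ rows equal to $x\ne0$ and all other rows zero. Then the supremum of $\mathbb E\|H\|^2$ over $M^*=\theta M$, $\theta>0$, is at least $J_r(x)^2/\|x\|^2$.*

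*Proof.* Divide (4) by $\theta$ and let $\theta\to\infty$. Since $\mathcal C$ is compact, $\langle Z,M\rangle\to\Omega(M)$ for every $\delta$. By bounded convergence, $\mathbb E\langle-H,M\rangle\to\Omega(M)$. So the supremum is at least $\Omega(M)^2/(r\|x\|^2)$.

Given $P$, let $p$ be the average of its rows in the $r$ chosen positions. Then $\|P\|_{FU}\ge\sqrt r\|p\|_{FU}$ and $\|M-P\|_{2,1}\ge r\|x-p\|$. Hence $\Omega(M)\ge\sqrt rJ_r(x)$. □

*Proof of Theorem 2.* The upper bound follows from Theorem 5 and (11). For the lower bound we treat each term of $\rho$.

**Variance.** The minimax risk over an $m$-dimensional linear space is $\sigma^2m$. The worst-case risk is therefore at least $\sigma^2Kd$. This suffices if $K>n/2$, so assume $K\le n/2$.

The vanishing deficit gives $o_i\le h_k/32$ and $\alpha h_k\ge32\sigma\sqrt d$. Let $p$ be a row vector with block means $\bar p_k$. By (7), the edges inside a non-singleton block $V_k$ contribute at least $\frac{h_k}2\sum_{i\in V_k}|p_i-\bar p_k|$ to $\|p\|_{FU}$. The edges between blocks contribute at least $\|p\Pi\|_{FU}-\sum_k\sum_{i\in V_k}o_i|p_i-\bar p_k|$. Hence
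$$\alpha\|p\|_{FU}\ge\alpha\|p\Pi\|_{FU}+8\sigma\sqrt d\,\|p-p\Pi\|_1.\tag{13}$$

**Weight between clusters.** Suppose $B>0$. Let $x$ equal $\pm b_k/n_k$ on $V_k$, so that $\|x\|=B$. With independent random signs, an edge between $V_k$ and $V_l$ has expected difference $\max(b_k/n_k,b_l/n_l)$, which is at least the average of these two numbers. So some choice of signs has $\|x\|_{FU}\ge B^2/2$.

Every block-constant $v$ satisfies $\|v\|_{FU}\le\sum_io_i|v_i|\le B\|v\|$. Thus (13) gives $\|p\|_{FU}\ge B^2/2-B\|x-p\|$. Distinguishing whether $\|x-p\|\ge B/4$, we find
$$J_d(x)/\|x\|\ge\tfrac14\min(\alpha B,\beta\sqrt d)=\alpha B/4,$$
because $\alpha B\le\sigma\sqrt{nd}\le\beta\sqrt d$.

**Outliers.** Suppose $c\ge1$. Choose $x\in\{0,\pm1\}^n$ with $x\Pi=0$ and $\|x\|^2\ge n-K\ge n/2$. By (13),
$$\alpha\|p\|_{FU}\ge8\sigma\sqrt d\,\langle x,p\rangle\ge8\sigma\sqrt d\,\|x\|(\|x\|-\|x-p\|).$$
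Distinguishing whether $\|x-p\|\ge\|x\|/2$, we find
$$J_c(x)/\|x\|\ge\tfrac12\min(\beta\sqrt c,\,8\sigma\sqrt d\,\|x\|)=\beta\sqrt c/2.$$

Apply Lemma 2 with all $d$ rows for the first choice of $x$, and with the rows in $S$ for the second. Both matrices lie in $\mathcal E(\mathcal V,S)$, so the worst-case risk is at least $\max(\sigma^2Kd,\alpha^2B^2/16,c\beta^2/4)$. □

*Proof of Theorem 3.* Let $\varrho$ be the supremum in the theorem. Let $z$ be uniform on $\{\pm1\}^n$, and let $p=p(z)$ attain $J_d(z)$. Lemma 2 gives $J_d(z)\le\sqrt{n\varrho}$.

For a real function $f$ of $z$, define $\Psi(f)\in\mathbb R^n$ by $\Psi(f)_l=(1-2\mathbb E|f-z_l|)_+$. Since $\mathbb E|z_l-z_{l'}|=1$ for $l\ne l'$, the vector $\Psi(f)$ has at most one nonzero entry, and $\Psi(z_i)=e_i$. We claim that
$$\|\Psi(f)-\Psi(f')\|\le2\mathbb E|f-f'|.$$
This is immediate unless the two vectors have nonzero entries at different positions $l,l'$. In that case their distance is at most $2(1-\mathbb E|f-z_l|-\mathbb E|f'-z_{l'}|)$, and the triangle inequality proves the claim.

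Let $A$ be the nonrandom matrix with columns $\Psi(p_i)$. The claim and Jensen's inequality give
$$\mathbb E\|\delta A\|_{FU}\le2\sigma\sqrt d\,\mathbb E\|p\|_{FU},\qquad\mathbb E\|\delta(I-A)\|_{2,1}\le\sigma d\|I-A\|\le2\sigma d\,\mathbb E\|z-p\|.$$
By (12), $\mathbb E\Omega(\delta)\le2\sigma\sqrt d\,\mathbb EJ_d(z)\le2\sigma\sqrt{nd\varrho}$.

At $M^*=0$ we have $\Omega(\delta)\ge\langle\delta,Z\rangle=\langle\delta,\delta-H\rangle$, so $\mathbb E\Omega(\delta)\ge\sigma^2nd-\sigma\sqrt{nd\varrho}$. The two bounds give $3\sqrt\varrho\ge\sigma\sqrt{nd}$. □

### D. Proof of Theorem 4

**Part (a).** The class contains linear spaces of dimensions $Kd$ and $cn$, which give the lower bounds $\sigma^2Kd$ and $\sigma^2cn$. Let $r=\min(d,\lfloor\log_2K\rfloor)$. The class also contains every matrix with entries $\pm\sigma$ in its first $r$ rows and zeros elsewhere. Under independent uniform signs, the Bayes risk of each such entry is a positive universal constant times $\sigma^2$. This gives the lower bound $\sigma^2nr/C$. The largest of the three bounds is at least $\rho^*/C$.

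**The selection step.** We follow the method of [3]. For a pair $m$ whose partition has $k$ blocks, put $\varepsilon_m=\operatorname{dist}(M^*,\mathcal E(m))$ and $L_m=n\log k+k+d$. Let $\xi_m$ be the norm of the projection of $\delta$ onto $\mathcal E(m)+\mathbb RM^*$. This space has dimension at most $2D(m)$. Also $L_m\le2D(m)$, and $\sum_me^{-L_m}\le1$ because at most $k^n2^d$ pairs have $k$ blocks.

By concentration and a union bound, with probability at least $1-e^{-t}$ all pairs satisfy
$$\xi_m^2\le\sigma^2\big(\sqrt{2D(m)}+\sqrt{2L_m+2t}\big)^2\le\sigma^2(12D(m)+4t).$$
Hence $\zeta=\max_m(\xi_m^2-12\sigma^2D(m))_+$ has $\mathbb E\zeta\le4\sigma^2$.

Expanding the squared distance gives
$$\tfrac12\varepsilon_m^2-2\xi_m^2\le\operatorname{dist}(X,\mathcal E(m))^2-\|\delta\|^2\le2\varepsilon_m^2+\xi_m^2.$$
So the minimizer of (5) satisfies
$$\tfrac12\varepsilon_{\hat m}^2+\sigma^2D(\hat m)\le2\varepsilon_m^2+37\sigma^2D(m)+3\zeta$$
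for every $m$ whose partition is in $\mathcal L$. This holds even if $\mathcal L$ depends on $X$.

Apply Theorem 5 with the pair $\hat m$. The chosen weights have $B=0$, $o_i=0$ and $h_k\ge1$, so $T\le T_0$ and $R=R_0$. The term $\|\delta\Pi\|$ is at most $\xi_{\hat m}$, and $\beta^2$ times the number of selected rows is at most $\sigma^2D(\hat m)$. With (11) we obtain
$$\mathbb E\|H\|^2\le C\,\mathbb E\min_{m=(\mathcal V',S'):\,\mathcal V'\in\mathcal L}\big(\varepsilon_m^2+\sigma^2D(m)\big)+C\sigma^2(n+d).\tag{14}$$

**Part (b).** Both lists contain the one-block partition, and the pair $(\{[n]\},[d])$ in (14) gives the bound $C\sigma^2nd$. The full list also contains the true partition, which gives $C\sigma^2(Kd+n\log K+cn)$.

**Part (c).** Let $(\mathcal V,S)$ be the true pair, with averaging matrix $\Pi$. Consider the candidate $\mathcal V'$ computed with $k=K$ and $r=\max(c,1)$, and let $\Pi'$ be its averaging matrix. Let $Y$ be the final rescaled matrix and $\Sigma=Y^TY+\lambda I$. Let $S_1$ be the set of rows outside $S$ that were halved at least once.

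We first bound $|S_1|$. Halving a row decreases $Y^TY$ in the semidefinite order. It therefore divides the score of that row by at most four and lowers no other score. So $\ell_a\ge1/(8r)$ for all $a\in S_1$ at termination.

Let $\varsigma_1\ge\varsigma_2\ge\dots$ be the singular values of $Y^{S_1}$. Since $\Pi$ has rank at most $K$, we have $\sum_{j>K}\varsigma_j^2\le\|Y^{S_1}(I-\Pi)\|^2\le\|\delta^{S_1}\|^2$. As $\Sigma\succeq(Y^{S_1})^TY^{S_1}+\lambda I$,
$$\frac{|S_1|}{8r}\le\sum_{a\in S_1}\ell_a\le\sum_j\frac{\varsigma_j^2}{\varsigma_j^2+\lambda}\le K+\frac{2\sigma^2n|S_1|+2R_0^2}{32r\sigma^2n}.$$
Thus
$$\sigma^2n|S_1|\le16\sigma^2Krn+R_0^2.\tag{15}$$

Next we bound the approximation error. At termination $\sum_{a\in S}\ell_a\le1/2$, so $(Y^S)^TY^S\preceq\Sigma/2$. For a unit vector $v$ with $\Pi v=0$, we have $\|Y^{S^c}v\|\le\|\delta\|_{op}$, and therefore
$$v^T\Sigma v\le\tfrac12v^T\Sigma v+\|\delta\|_{op}^2+\lambda.$$
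It follows that $\|Y-Y\Pi\|_{op}^2\le\omega^2:=2(\|\delta\|_{op}^2+\lambda)$, and hence that $\|Y-Y_{(K)}\|_{op}\le\omega$. The matrix $Y_{(K)}-Y\Pi$ has rank at most $2K$, so
$$\|Y_{(K)}-Y\Pi\|^2\le8K\omega^2.$$
The optimal $K$-means cost of $Y_{(K)}$ is at most this quantity. Thus $\|Y_{(K)}(I-\Pi')\|^2\le CK\omega^2$, and the triangle inequality gives $\|Y\Pi(I-\Pi')\|^2\le CK\omega^2$.

For $a\notin S\cup S_1$ we have $Y^a\Pi=M^{*a}+\delta^a\Pi$, and $\|\delta\Pi\|^2\le K\omega^2$. So the pair $m=(\mathcal V',S\cup S_1)$ has $\varepsilon_m^2\le CK\omega^2$. Together with (15), this gives
$$\varepsilon_m^2+\sigma^2D(m)\le CK\big(\|\delta\|_{op}^2+\sigma^2d+\sigma^2rn\big)+R_0^2.$$
Insert this in (14), and use (11) and the standard bound $\mathbb E\|\delta\|_{op}^2\le C\sigma^2(n+d)$. The risk is at most $C\sigma^2K(d+(c+1)n)$, which completes the proof. □
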